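# The Polynomial-Time Sample Complexity of Fixed-Rank Matrix Learning with Learnable Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for low-rank matrix learning with side information usually prescribe how the latent factors depend on the features. We assume only that the factors could be learned from the features if they were supplied as labels, by some efficient statistical query algorithm whose queries are linear in the labels. We show that the labels are unnecessary. For every bounded $n\times n$ matrix of fixed rank, a polynomial-time procedure matches the error of the supervised algorithm, up to $\epsilon$, from $\sqrt n\,\Pi$ uniformly sampled noisy entries. Here $\Pi$ is polynomial in the rank, the query count, the inverse tolerance, $1/\epsilon$, and a scaling parameter that equals one for the SVD factors. A fraction of order $1/\Pi$ of the matrix may be corrupted arbitrarily, and the factor $\sqrt n$ disappears for positive semidefinite matrices. If learning parity with noise (LPN) is hard, the exponent $1/2$ is optimal already at rank three.

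We also determine the exponent for every nonconstant symmetric block model with $\pm1$ observations, taking the latent types as labels. It equals $1-1/t$ for an explicit index $t$ defined through trees, and every $t\in\{1,2,\dots,\infty\}$ occurs. The upper bounds are unconditional. The lower bounds assume LPN or its sparse variant and are worst-case over features.

**Keywords:** Side information, matrix completion, statistical queries, computational sample complexity, block models

## 1. Introduction

Without side information, estimating an $n\times n$ low-rank matrix $L_0$ requires order $n$ entries, because an unobserved row cannot be predicted. Row features $X$ and column features $Y$ can remove this barrier. Chiang, Dhillon and Hsieh (2018) asked which features help, how to use them, and how to quantify the gain. They write $L_0=XMY^T+N$ and bound the sample complexity through the nuclear norm of the residual $N$.

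That measure recognizes linear relations only. Features can determine the matrix completely and still leave a residual of nuclear norm $\Theta(n)$, in which case the bound gives no gain. This situation is common:

- *Recommendation.* A two-tower model predicts $\langle u(x_i),v(y_j)\rangle$ with nonlinear maps $u$ and $v$.
- *Relationship prediction.* The sign of a link depends on the latent types of its endpoints, and each type may be a complicated function of a user profile.
- *Co-clustering.* Row and column classes may be linearly separable although their indicator vectors are far from the span of the features.

In each case the features are useful because the latent factors could be learned from them under supervision. The difficulty is that the factors are never observed. Moreover, with $o(n)$ entries, almost every observed row and column appears only once.

**Organization of the paper.** We address three questions:

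- Does supervised learnability of the factors make the matrix learnable?
- How can a supervised algorithm be run without its labels?
- How many entries does this require in polynomial time?

Section 2 defines learnable side information and gives the procedure. Section 3 states the upper and lower bounds, and Section 4 discusses earlier work. Proofs are in Appendix A.

Our contributions, all for bounded entries and uniform sampling, are as follows.

- At fixed rank, any statistical query learner with label-linear queries to suitably scaled factors can be simulated in polynomial time from $\sqrt n\,\Pi$ entries, with $\Pi$ as in the abstract. For positive semidefinite matrices, $\Pi$ entries suffice (Theorem 5). The features are arbitrary and need not explain the matrix exactly.
- For symmetric block models with learnable types, we define an index $t$ such that $n^{1-1/t}$ entries suffice, up to factors polynomial in the learner's parameters and the accuracy (Theorem 8). Under LPN, $o(n^{1-1/t})$ entries do not suffice for some such features (Theorem 9). This also shows that the exponent in Theorem 5 is optimal.
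- Under sparse LPN, the exponent $1/2$ is optimal even for linearly separable classes (Theorem 11). Under LPN, the running time of the general simulation cannot be polynomial in the rank (Proposition 12).

## 2. Exploiting Learnable Side Information

### 2.1. The Observation Model

Let $L_0\in[-1,1]^{n_1\times n_2}$ and $n=\max(n_1,n_2)$. The features $X,Y$ are known. We receive $m$ independent observations $(i,j,R)$, where $(i,j)$ is uniform and

$$R\in[-1,1],\qquad \mathbb E[R\mid i,j]=(L_0+S_0)_{ij},\qquad \zeta:=\frac{\sum_{i,j}|(S_0)_{ij}|}{n_1n_2}.$$

Zero-mean noise does not contribute to $\zeta$, and independent sign flips only rescale the target. Overwriting a $\zeta/2$ fraction of the matrix before sampling is also covered, since the values can be clipped to $[-1,1]$.

The error of an estimate $L\in[-1,1]^{n_1\times n_2}$ is

$$\operatorname{err}(L)=\frac{\|L-L_0\|_F^2}{n_1n_2}.$$

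We write $|\cdot|$ for the Euclidean norm. Running times in the upper bounds count arithmetic operations.

### 2.2. Idealized Case: Latent Factors as Labels

Fix label matrices $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$, for example factors with $L_0=UV^T$. We use the correlational form of statistical queries (Kearns, 1998; Bshouty and Feldman, 2002).

**Definition 1 (Supervised learner).** *Let $q\ge1$ and $0<\tau\le1$. A $(q,\tau)$-learner is a deterministic algorithm that reads $X,Y$, makes at most $q$ adaptive queries, and outputs an estimate within $T$ operations, whatever answers it receives. A row query is a vector $\phi\in[-1,1]^{n_1}$. An answer to it is valid if it lies within distance $\tau$ of*

$$\mu(\phi):=U^T\phi/n_1.$$

*Column queries are defined with $V$ and $n_2$. The supervised error $\operatorname{err}^*$ is the supremum of the error over all runs with valid answers.*

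For example, the gradient of the squared loss of any parametric predictor of $U$ is affine in $U$. Hence gradient methods that tolerate small errors in bounded gradients are learners. When the rows of $U$ are class indicators, every statistical query about features and classes reduces to queries of this form. Noisy side information corresponds to $\operatorname{err}^*>0$.

### 2.3. The Proposed Procedure: Testing Instead of Answering

Two obstacles prevent us from answering queries directly. First, the matrix determines its factors only up to a change of basis, while the learner may need one particular basis. Second, isolated entries reveal the inner product of a row answer with a column answer. Reading either side therefore seems to require having learned the other.

We avoid both obstacles by testing only whether an answer is close to zero.

**Definition 2 (Relevance).** *A relevance seminorm with parameter $\kappa\ge1$ is a function $\rho(\phi)=|G\phi|$, where $G$ is a linear map into $\mathbb R^r$, such that for all $\phi$*

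$$\rho(\phi)\le\|\phi\|_\infty,\qquad |\mu(\phi)|^2\le\kappa\|\phi\|_\infty\,\rho(\phi).\tag{1}$$

*A $(K,\beta)$-test, with $K\ge1$, receives a list of vectors and returns for each of them a number $\hat\rho(\phi)$ with*

$$\rho(\phi)/K-\beta\|\phi\|_\infty\le\hat\rho(\phi)\le\rho(\phi)+\beta\|\phi\|_\infty.\tag{2}$$

The map $G$ need not be known. A test lets us express a new query as a combination of $r$ earlier queries, called anchors, plus an irrelevant remainder. All answers then follow from the $r^2$ numbers that answer the anchors, and we try every value of these numbers on a grid. A query that cannot be expressed reveals a new direction, which can happen only a few times.

Let $s$ be the least positive integer for which

$$2^s>(1+s/\alpha^2)^r,\qquad\text{where }\alpha=\frac{\tau^2}{56\kappa K^2rs^2},\tag{3}$$

and put $\beta=\alpha/(2rs)$. Then $s=O(r\log(2r\kappa K/\tau))$. Let $\mathcal C=(\alpha/r)\mathbb Z^r\cap[-s,s]^r$. Let $\mathcal H$ consist of the $r\times r$ matrices whose entries are multiples of $\tau/(2sr^{3/2})$ in $[-\sqrt\kappa,\sqrt\kappa]$.

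**Algorithm 1: Running a learner without labels**

*Input:* a learner, and a $(K,\beta)$-test for each side (rows and columns). Each side keeps a pool $\mathcal P$ of queries, initially empty.

1. On each side, choose an anchor matrix $\Psi$ with $r$ columns from $\mathcal P\cup\{0\}$ such that every $\psi\in\mathcal P$ has some $c_\psi\in\mathcal C\cap[-1,1]^r$ with $\hat\rho(\psi-\Psi c_\psi)\le2\alpha$.
2. Start one copy of the learner for each pair $(H_{\rm row},H_{\rm col})\in\mathcal H^2$, and advance all copies one query at a time. For a query $\phi$, find $c\in\mathcal C$ with $\hat\rho(\phi-\Psi c)\le6Ks\alpha$ and answer $Hc$, using the objects of the appropriate side.
3. If some query admits no such $c$, add one such query to its pool, discard all copies, and return to Step 1. If all copies finish, return their outputs.

We select the final estimate from the returned list by its squared loss on fresh observations.

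## 3. Theoretical Analysis

### 3.1. Guarantee for the Proposed Procedure

**Lemma 3.** *Suppose all tests satisfy (2). Then Algorithm 1 makes at most $4s(q+1)$ test calls and returns a list containing the output of a run with valid answers. Every list tested or returned has size at most $Z=(2r\kappa K/\tau)^{O(r^2)}$.*

Although there are many copies, one sample serves a whole list. Only $\log Z$ enters the sample complexity. It remains to determine the cost of a test.

### 3.2. Sample Complexity for General Low-Rank Matrices

The labels must be related to the matrix. Write $A=L_0/\sqrt{n_1n_2}$.

**Definition 4.** *For $\kappa\ge1$, the labels are $\kappa$-admissible if*

$$UU^T/n_1\preceq\kappa(AA^T)^{1/2},\qquad VV^T/n_2\preceq\kappa(A^TA)^{1/2}.$$

Every matrix has $1$-admissible factors. If $A=P_1\Sigma P_2^T$ is an SVD, take $U=\sqrt{n_1}P_1\Sigma^{1/2}$ and $V=\sqrt{n_2}P_2\Sigma^{1/2}$. For other labels, let $\sigma$ be the smallest nonzero singular value of $A$. Labels in the column and row spaces of $L_0$ are admissible with

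$$\kappa=\max\{1,\ \|U\|_2^2/n_1,\ \|V\|_2^2/n_2\}/\sigma.\tag{4}$$

**Theorem 5.** *There is a universal polynomial $\Pi=\operatorname{poly}(q,r,\kappa,1/\tau,1/\epsilon,\log(2/\delta))$ with the following property. Let $L_0$ have rank at most $r$, let the labels be $\kappa$-admissible, and let $\zeta\le1/\Pi$. Given these parameters and any $(q,\tau)$-learner, one can compute from $\sqrt n\,\Pi$ observations an estimate satisfying*

$$\operatorname{err}(\hat L)\le\operatorname{err}^*+\epsilon$$

*with probability at least $1-\delta$. The running time is $(2r\kappa/\tau)^{O(r^2)}\operatorname{poly}(T,n,\Pi)$. If $L_0$ is symmetric positive semidefinite, $\Pi$ observations suffice.*

The square root is a birthday bound. Among $\sqrt n$ observations, two are likely to share a column. Such pairs give access to $L_0L_0^T$, whose quadratic form cannot hide a relevant query through cancellation.

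We give two concrete consequences. Call a classification $(a_i)$ *linearly separable* if there are vectors $w_1,\dots,w_k$ with $\langle w_{a_i},x_i\rangle>\langle w_c,x_i\rangle$ for all $i$ and $c\ne a_i$.

**Corollary 6.** *Let $L_0$ have rank $r$, let a lower bound on $\sigma$ be known, and let the features have dimension $d$. Consider either of the following settings.*

*(a) $(L_0)_{ij}=\frac1r\sum_{l=1}^r f(\langle u_l,x_i\rangle)f(\langle v_l,y_j\rangle)$. Here $f:\mathbb R\to[-1,1]$ is known, nondecreasing and $1$-Lipschitz, the features are arbitrary points of the unit ball, and $|u_l|,|v_l|\le W$ with $W\ge1$.*

*(b) $(L_0)_{ij}=B_{a_ia'_j}$ for an unknown $r\times r$ matrix $B$. The row and column classifications are linearly separable, and the features have $W$-bit integer coordinates.*

*Then error $\epsilon$ is attained with probability $1-\delta$ from $\sqrt n\,\Pi'$ observations, provided $\zeta\le1/\Pi'$. Here $\Pi'$ is a universal polynomial in $r,d,W,1/\sigma,1/\epsilon,\log(2/\delta)$. The running time is polynomial for each fixed $r$.*

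Neither part assumes a feature distribution, and part (b) assumes no margin.

### 3.3. The Exact Exponent for Block Models

Fix a symmetric $B\in[-1,1]^{k\times k}$ and a probability vector $p$ with positive entries. Each of $n$ items has a type $a_i\in[k]$, and $(L_0)_{ij}=B_{a_ia_j}$. The labels $U=V$ are the type indicators. The learner may thus use distinctions between types that lie outside the column space of $L_0$.

For a tree $F$, a nonempty set $Q$ of its vertices, and $z\in\mathbb R^k$, define

$$P_{F,Q}(z;p)=\sum_{a\in[k]^{V(F)}}\ \prod_{v\in Q}z_{a_v}\prod_{v\notin Q}p_{a_v}\prod_{uv\in E(F)}B_{a_ua_v}.\tag{5}$$

**Definition 7 (Tree index).** *A vector $z$ is $\ell$-invisible if (5) vanishes for every tree with at most $\ell$ edges and every nonempty $Q$. The single-vertex tree is included. The index $t(B,p)$ is the least $\ell\ge1$ for which no nonzero vector is $\ell$-invisible, or $\infty$ if there is no such $\ell$.*

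**Theorem 8.** *Fix $(B,p)$ with finite index $t$. There is a neighborhood of $p$ and a polynomial $\Pi_{B,p}$ in $q,1/\tau,1/\epsilon,\log(2/\delta)$ with the following property. Suppose the type frequencies lie in this neighborhood and $\zeta\le1/\Pi_{B,p}$. For arbitrary features and any $(q,\tau)$-learner,*

$$n^{1-1/t}\,\Pi_{B,p}$$

*observations suffice to attain error $\operatorname{err}^*+\epsilon$ with probability $1-\delta$, in time polynomial in $T$, $n$ and $\Pi_{B,p}$.*

When $t=\infty$, order $n$ observations suffice at fixed accuracy without any features, by max-norm regularization (Srebro and Shraibman, 2005).

The converse uses the standard decisional form of LPN.

**LPN assumption.** *There is a constant $\eta\in(0,1/2)$ with the following property. Let $w\in\mathbb F_2^D$ be uniform. Consider polynomially many independent samples $(v,\langle v,w\rangle+e)$, with $v$ uniform and $e\sim\operatorname{Bernoulli}(\eta)$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing them from uniform samples.*

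Let $\operatorname{Var}_p(B)$ be the variance of $B_{ab}$ for independent $a,b\sim p$. It is the limiting error of the best constant prediction.

**Theorem 9.** *Assume LPN. Fix $(B,p)$ with index $t\in\{2,3,\dots,\infty\}$ and an integer $C\ge7$. For $n=D^C$ there is a random instance with $O(D^2)$ binary features per item, $R\in\{\pm1\}$ and $S_0=0$, such that, as $D\to\infty$:*

*(a) With probability $1-o(1)$, the type frequencies are $p+o(1)$, and a fixed polynomial-time $(D,\Omega(D^{-3}))$-learner has $\operatorname{err}^*=O(1/D)$.*

*(b) Every polynomial-size circuit family that receives all features and $o(n^{1-1/t})$ observations has*

$$\mathbb E\operatorname{err}(\hat L)\ge\operatorname{Var}_p(B)-o(1).$$

The learner's parameters are $n^{O(1/C)}$, and $C$ is arbitrary. So for nonconstant $B$, the exponent $1-1/t$ cannot be lowered. The next lemma shows that every value of the index occurs.

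**Lemma 10.**

*(a) If $z^TBz\ne0$ for every nonzero $z$ with $\sum_az_a=0$, then $t=1$. This includes the weakly balanced signed network $B=2I-\mathbf 1\mathbf 1^T$.*

*(b) If $B$ is invertible, then $t\le2$. Equality holds for uniform $p$ and*

$$B=\frac12\begin{pmatrix}2&0&1\\0&1&2\\1&2&0\end{pmatrix}.$$

*(c) If $B=uu^T$ and $u$ has $k\ge2$ distinct positive entries, then $t=k-1$.*

*(d) If $Bp$ is a constant vector and $Bz=0$ for some nonzero $z$ with $\sum_az_a=0$, then $t=\infty$. An example is $B=uu^T$ with $u=(-1,0,1)$ and uniform $p$.*

For the matrix in (b), the type indicators are $O(1)$-admissible by (4). Theorem 9 therefore shows that, **under LPN, the exponent $1/2$ in Theorem 5 is optimal already at rank three**. The examples in (c) with $k\ge3$ and in (d) are positive semidefinite, but their type indicators are not admissible. They show that the hypothesis on the labels in Theorem 5 cannot be dropped.

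### 3.4. Further Limits

The features in Theorem 9 are cryptographic. The square-root barrier also holds for simple features, under a sparse version of the assumption (cf. Alekhnovich, 2003).

**Sparse LPN assumption.** *There is $\eta\in(0,1/2)$ such that for every $C$ there is an $\ell$ for which the indistinguishability above holds for $D^C$ samples, with $v$ uniform among vectors of Hamming weight $\ell$.*

**Theorem 11.** *Assume sparse LPN. For every positive integer $C$ there is a constant $k$ and, for $n=D^C$, a random instance of Corollary 6(b) with the following properties. The features lie in $\{0,\pm1\}^{O(D)}$, the $k$ classes are asymptotically balanced, $S_0=0$, and $B$ is diagonal with entries $\pm(1-2\eta)$. Every polynomial-size circuit family using $o(\sqrt n)$ observations has expected error at least $(1-2\eta)^2/k-o(1)$, which is the error of predicting zero.*

The restriction to fixed rank is also needed for a simulation of this generality.

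**Proposition 12.** *Assume LPN and fix an integer $C\ge7$. For $n=D^C$ there are random positive semidefinite instances of rank at most $D+1$ with $S_0=0$ and $O(1)$-admissible factors. A polynomial-time $(D,D^{-2}/4)$-learner has $\operatorname{err}^*=0$ with probability $1-o(1)$. Every polynomial-size circuit family using $o(n)$ observations has expected error at least $(1-2\eta)^2-o(1)$.*

**Remark.** These barriers are purely computational. With unlimited time, one can enumerate all rounded answer sequences and validate the resulting estimates. At constant confidence this uses $O(qr\log(2r\kappa/\tau)/\epsilon^2)$ observations, with no further dependence on $n$.

## 4. Related Work

Linear side information is well understood. Jain and Dhillon (2013) and Xu et al. (2013) treat features that span the latent spaces, and Chiang et al. (2018) add a residual and corruption. Ledent et al. (2021) sharpen the generalization bounds. Yang and Ma (2026) obtain sample-efficient guarantees with noise and inexact feature subspaces.

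For nonlinear side information, Zhong et al. (2019) analyze one-layer networks with Gaussian features, with a global guarantee for sigmoid activations. Yu (2021) assumes smoothness in one-sided covariates. Agarwal et al. (2026) project onto prescribed sieve bases. Each of these works fixes a function class. To our knowledge, Theorem 5 is the first reduction from this problem to an arbitrary correlational learner. In the linear and Gaussian settings, the specialized results use fewer entries than our general reduction.

The closest conceptual precedent is co-training. Blum and Mitchell (1998) combine two conditionally independent views of a binary label with a noise-tolerant learner and an initial weak predictor. Balcan and Blum (2010) remove the initial predictor for halfspaces. Products of entries that share an index appear in tensor completion (Barak and Moitra, 2016; Montanari and Sun, 2018) and in one-sided matrix completion (Cao et al., 2023).

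Several tools are borrowed. Our anchors are barycentric spanners (Awerbuch and Kleinberg, 2004), and restarts controlled by a determinant appear in planning (Yin et al., 2022). The threshold for trees is due to Erdős and Rényi (1960). Hiding a key in the data to separate sample size from efficiency goes back to Decatur et al. (1999) and Servedio (2000), and Daniely et al. (2013) obtain such tradeoffs from random constraint satisfaction. The simulation of key-dependent ciphertexts is due to Applebaum et al. (2009). The learners in Corollary 6 adapt GLM-tron (Kakade et al., 2011) and rescaled perceptrons (Dunagan and Vempala, 2008; Hoberg and Rothvoss, 2017; Dadush et al., 2020).

## 5. Conclusions

At fixed rank, side information from which admissible factors can be learned by correlational queries can be used without ever observing the factors. The price is a factor $\sqrt n$ and a polynomial overhead in the learner's parameters. For block models with learnable types, the corresponding factor is $n^{1-1/t}$. Under LPN, both exponents are optimal.

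Our polynomials have large degree, and the procedure is not intended as a practical algorithm. Unlike Chiang et al. (2018), we assume uniform sampling. Reducing the overhead and treating other sampling distributions remain open.

## Appendix A. Proofs

### Preliminary Lemmas

**Lemma 13.** *Let $F$ be a tree with $\ell\ge1$ oriented edges, and let $N\ge(\ell+1)^2$. For each edge, draw a group of $g=\lceil N^{1-1/\ell}\rceil$ independent uniform pairs in $[N]^2$. With probability at least $2^{-\ell-2}$, some choice of one pair per group is the image of $F$ under an injection into $[N]$. Conditional on this event, the first such choice, ordered by positions within the groups, gives a uniform injection.*

**Proof.** Let $I$ count the successful choices and put $\lambda=g^\ell N^{1-\ell}$. At least half of all maps $V(F)\to[N]$ are injective, so $\mathbb EI\ge\lambda/2$.

Consider two choices that coincide in exactly a given set of $j\ge1$ groups. Their vertex maps must agree on at least $j+1$ vertices. Such pairs contribute to $\mathbb EI^2$ at most

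$$g^{2\ell-j}\,N^{2(\ell+1)-j-1}\,N^{-2(2\ell-j)}=\lambda^2g^{-j}N^{j-1}\le\lambda^2.$$

Disjoint choices also contribute at most $\lambda^2$. Thus $\Pr(I>0)\ge(\mathbb EI)^2/\mathbb EI^2\ge2^{-\ell-2}$. Permuting $[N]$ does not change which choices succeed, which gives uniformity. ∎

**Lemma 14.** *The multigraph formed by $m=o(n)$ uniform pairs in $[n]^2$ is, with probability $1-o(1)$, a forest whose components have at most $\ln n$ edges. If $t$ is finite and $m=o(n^{1-1/t})$, the components have at most $t-1$ edges with probability $1-o(1)$.*

**Proof.** The expected number of cycles, including loops and parallel edges, is at most $\sum_{\ell\ge1}(2m/n)^\ell=o(1)$. The expected number of subtrees with $\ell$ edges is at most

$$\binom n{\ell+1}(\ell+1)^{\ell-1}(2m/n^2)^\ell\le en(2em/n)^\ell.$$

Take $\ell=\lceil\ln n\rceil$ or $\ell=t$. ∎

### Proof of Lemma 3

Every tested vector has sup norm at most $1+rs\le2rs$, so the additive error in (2) is at most $\alpha$. By (1), rounding a vector $c\in[-s,s]^r$ toward zero into $\mathcal C$ changes $\Psi c$ by at most $\alpha$ in the seminorm $\rho$.

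*Anchors exist.* Among the vectors $G\psi$, $\psi\in\mathcal P$, take a basis of their span with maximum volume. By Cramer's rule, every $G\psi$ is a combination of this basis with coefficients in $[-1,1]$. Pad with zero anchors and round the coefficients. This choice passes Step 1. Moreover, any choice that passes satisfies

$$\rho(\psi-\Psi c_\psi)\le3K\alpha\qquad(\psi\in\mathcal P).\tag{6}$$

*There are few restarts.* Suppose a pool has fewer than $s$ members, and put

$$M=\alpha^2I+\sum_{\psi\in\mathcal P}(G\psi)(G\psi)^T.$$

If $(G\phi)^TM^{-1}G\phi\le1$, then $G\phi=\sum_\psi\gamma_\psi G\psi+\alpha y$ for some $\gamma,y$ with $|\gamma|^2+|y|^2\le1$. The vector $c=\sum_\psi\gamma_\psi c_\psi$ lies in $[-s,s]^r$, and (6) gives $\rho(\phi-\Psi c)\le\alpha+3Ks\alpha$. After rounding, its test value is at most $3\alpha+3Ks\alpha\le6Ks\alpha$. So $\phi$ does not cause a restart.

Every query added to the pool therefore has $(G\phi)^TM^{-1}G\phi>1$, and adding it more than doubles $\det M$. A pool reaching size $s$ would give

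$$2^s\le\det(M/\alpha^2)\le(1+s/\alpha^2)^r,$$

contrary to (3). Hence there are fewer than $2s$ passes through the algorithm.

In each pass and on each side, Step 1 needs one list of size at most $s^{r+1}|\mathcal C|$. Each of the $q$ query rounds needs one list of size at most $|\mathcal H|^2|\mathcal C|$. This proves the bounds on calls and list sizes.

*One run is valid.* Consider the last pass. The entries of $H^*=U^T\Psi/n_1$ are at most $\sqrt\kappa$ in absolute value by (1). So some $H\in\mathcal H$ has $\|H-H^*\|_F\le\tau/(2s\sqrt r)$, and then $|(H-H^*)c|\le\tau/2$ for all $c\in\mathcal C$.

Whenever $c$ is accepted for $\phi$, (2) gives $\rho(\phi-\Psi c)\le7K^2s\alpha$. By (1),

$$|\mu(\phi)-H^*c|^2\le\kappa\cdot2rs\cdot7K^2s\alpha=\tau^2/4.$$

Thus $Hc$ is valid. The copy with such a matrix on both sides receives only valid answers. ∎

### Proof of Theorem 5

We construct the row test. The column test is symmetric.

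*The seminorm.* Let $\tilde\phi=\phi/\sqrt{n_1}$ and $\rho(\phi)=|A^T\tilde\phi|$. Since $A$ has rank at most $r$, this has the form $|G\phi|$. Since $\|A\|_2\le1$, we have $\rho(\phi)\le\|\phi\|_\infty$. Admissibility and Cauchy–Schwarz give

$$|\mu(\phi)|^2\le\kappa\,\tilde\phi^T(AA^T)^{1/2}\tilde\phi\le\kappa|\tilde\phi|\,|A^T\tilde\phi|,$$

so (1) holds. For independent uniform indices $i,i',j$,

$$\rho(\phi)^2=\mathbb E\big[\phi_i\phi_{i'}(L_0)_{ij}(L_0)_{i'j}\big].\tag{7}$$

*The test.* Draw two groups of $\lceil\sqrt{n_2}\rceil$ observations. Let $I$ count the pairs, one from each group, that share a column. Its summands are pairwise independent and $\mathbb EI\ge1$. Hence $\mathbb EI^2\le(\mathbb EI)^2+\mathbb EI$ and $\Pr(I>0)\ge1/2$.

Keep the first such pair, $(i,j,R)$ and $(i',j,R')$. The selection depends only on equalities between column indices. Therefore $i,i',j$ are independent and uniform, and $R,R'$ are conditionally independent.

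By scaling, assume $\|\phi\|_\infty=1$. The variable $\phi_i\phi_{i'}RR'$ lies in $[-1,1]$, and its mean is within $2\zeta$ of (7). Suppose $\zeta\le\beta^2/4$. By Hoeffding's inequality, $O(\beta^{-4}\log(2Z/\delta'))$ independent repetitions estimate (7) within $\beta^2$ for an entire list, with probability $1-\delta'$. The square root of the positive part of this estimate is a $(1,\beta)$-test.

We use fresh observations for each call, after its list is fixed. Taking $\delta'=\delta/(8s(q+1))$ makes all calls correct with probability at least $1-\delta/2$. We stop with an arbitrary output if Step 1 fails or the call bound of Lemma 3 is exceeded.

*Validation.* For every candidate $L$,

$$\mathbb E[L_{ij}^2-2L_{ij}R]=\operatorname{err}(L)-\frac{\|L_0\|_F^2}{n_1n_2}-\frac{2\langle L,S_0\rangle}{n_1n_2}.$$

If $\zeta\le\epsilon/8$, the last term is at most $\epsilon/4$ in absolute value. With $O(\epsilon^{-2}\log(2Z/\delta))$ fresh observations, all empirical means are within $\epsilon/4$ of their expectations with probability $1-\delta/2$. The selected candidate is then within $\epsilon$ of the best one. Lemma 3 gives the error bound. The total number of observations is

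$$O\big(\sqrt n\,sq\beta^{-4}\log(2Zsq/\delta)+\epsilon^{-2}\log(2Z/\delta)\big),$$

which has the claimed form. The time bound follows from the list sizes.

*The positive semidefinite case.* Use $\rho(\phi)^2=\tilde\phi^TA\tilde\phi$. Then $\rho(\phi)\le\|\phi\|_\infty$ and $|\mu(\phi)|^2\le\kappa\rho(\phi)^2$, so (1) holds. A single observation gives the estimate $\phi_i\phi_jR$ of $\rho(\phi)^2$, with bias at most $\zeta\|\phi\|_\infty^2$. The rest of the argument is unchanged. ∎

### Proof of Corollary 6

In both parts we stop the learner when it exceeds the query or time bound proved for valid answers.

*(a)* Take $U_{il}=f(\langle u_l,x_i\rangle)$, and similarly for $V$. Since $L_0$ has rank $r$, (4) gives $\kappa\le r/\sigma$. Fix $l$. Let $e(w)$ be the mean squared error of $f(\langle w,x_i\rangle)$ against $U_{il}$, and put

$$g(w)=\frac1{n_1}\sum_i\big(U_{il}-f(\langle w,x_i\rangle)\big)x_i.$$

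Monotonicity, the Lipschitz bound and Cauchy–Schwarz give $\langle g(w),u_l-w\rangle\ge e(w)\ge|g(w)|^2$.

Let $\xi=\epsilon/(48W)$. With $d$ queries of tolerance $\xi^2/(10W\sqrt d)$ we obtain $\hat g$ within $\xi^2/(10W)$ of $g(w)$. Start from $w=0$. While $|\hat g|>2\xi$, replace $w$ by the projection of $w+\hat g$ onto the ball of radius $W$.

Each update has $|g(w)|\ge\xi$. An exact update would decrease $|w-u_l|^2$ by at least $\xi^2$, and the query error costs at most $\xi^2/2$. So there are at most $2W^2/\xi^2$ updates. At termination, $e(w)\le2W|g(w)|\le6W\xi$.

Doing this for all $2r$ factors gives $\operatorname{err}^*\le24W\xi=\epsilon/2$ by the triangle inequality. Apply Theorem 5 with accuracy $\epsilon/2$.

*(b)* The class indicators are $1/\sigma$-admissible. We give a learner that classifies all but an $\epsilon'=\epsilon/20$ fraction of the rows. The case $r=1$ is trivial, so let $r\ge2$. The average of any function $h(i,a_i)\in[-1,1]$ can be estimated within $r\tau$ by querying $h(\cdot,a)$ for each class $a$.

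Let $\Delta=rd$ and $J=100\Delta^2$. For $c\ne a_i$, put $z(i,c)=(e_{a_i}-e_c)\otimes x_i$. Maintain an invertible matrix $\Lambda$, initially $I$, and define

$$\bar z=\Lambda z/|\Lambda z|,\qquad \mathcal K=\{w:\langle w,\bar z(i,c)\rangle\ge0\text{ for all }i\text{ and }c\ne a_i\}.$$

The feasible integer system $\langle w,z(i,c)\rangle\ge1$ has a solution of norm $2^{\operatorname{poly}(\Delta,W)}$, by Cramer's rule. Hence $\mathcal K$ initially occupies at least a $2^{-\operatorname{poly}(\Delta,W)}$ fraction of the unit ball.

A phase starts at $w=0$ and has $J$ steps. Call $i$ violated if $\langle w,\bar z(i,c)\rangle\le0$ for some $c\ne a_i$, and associate with it the least such $c$. In each step, estimate the violated fraction within $\epsilon'/4$.

- If the estimate is at most $3\epsilon'/4$, output the linear classifier $\Lambda^Tw$. Its error is at most $\epsilon'$.
- Otherwise the violated fraction is at least $\epsilon'/2$. Estimate the mean and second moment of $\bar z$ over violated items within $1/J$, in Euclidean and Frobenius norm. Add the estimated mean to $w$.

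Inverse-polynomial tolerance suffices for these estimates.

The true mean has nonpositive inner product with $w$, and $|w|\le2J$ throughout the phase. Thus each step increases $|w|^2$ by at most $8$. Let $\bar g$ and $\bar\Sigma$ be the averages of the true means and second moments over a completed phase. Then $|\bar g|\le\sqrt{8/J}+1/J\le4/\sqrt J$. For $v\in\mathcal K$, the bounds $0\le\langle v,\bar z\rangle\le|v|$ give

$$v^T\bar\Sigma v\le|v|\langle v,\bar g\rangle\le4|v|^2/\sqrt J.$$

Project the estimate of $\bar\Sigma$ onto the positive semidefinite matrices of trace one, obtaining $\hat\Sigma$. Then $v^T\hat\Sigma v\le|v|^2/(2\Delta)$ on $\mathcal K$, and $\det(I+\hat\Sigma)\ge2$.

Replace $\Lambda$ by $(I+\hat\Sigma)^{-1/2}\Lambda$. The new cone is $(I+\hat\Sigma)^{1/2}\mathcal K$, so its volume in the unit ball grows by a factor of at least

$$\sqrt2\,\big(1+1/(2\Delta)\big)^{-\Delta/2}\ge\sqrt2\,e^{-1/4}>1.1.$$

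There are therefore $\operatorname{poly}(\Delta,W)$ phases.

Run this learner on both sides through Algorithm 1, with the tests of Theorem 5. Combine each returned pair of classifications with every block matrix on an $\epsilon'$-grid. One candidate has error at most $8\epsilon'+\epsilon'^2\le\epsilon/2$. Validation to accuracy $\epsilon/2$ completes the proof. ∎

### Proof of Theorem 8

Take $r=k$ and $\rho(\phi)=|\mu(\phi)|$. Since $\|\mu(\phi)\|_1\le\|\phi\|_\infty$, (1) holds with $\kappa=1$. Let $\hat p$ be the vector of type frequencies, and define

$$\Phi(z;\hat p)=\max_{F,Q}|P_{F,Q}(z;\hat p)|^{1/|Q|},$$

where $F$ ranges over trees with at most $t$ edges.

This function is jointly continuous, and it is homogeneous of degree one in $z$. At $\hat p=p$ it is positive on the unit sphere, by the definition of $t$. By compactness there are $c>0$ and a neighborhood of $p$ in which

$$c|z|\le\Phi(z;\hat p)\le\|z\|_1\le\sqrt k\,|z|.\tag{8}$$

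For independent uniform items $i_v$,

$$P_{F,Q}(\mu(\phi);\hat p)=\mathbb E\Big[\prod_{v\in Q}\phi_{i_v}\prod_{uv\in E(F)}(L_0)_{i_ui_v}\Big].\tag{9}$$

Put $K=\sqrt k/c$, and let $\beta$ be as in Section 2.3. We estimate (9) within $\beta^{t+1}$ when $\|\phi\|_\infty=1$. The single-vertex tree needs no observations.

For the other trees, attach to each observed endpoint an independent uniform tag in $[J]$, where $J=\lceil8(t+1)^2\beta^{-t-1}\rceil$. The tagged positions are uniform in $[N]^2$ with $N=nJ$. Lemma 13 yields, with constant probability, a uniform injective copy of $F$ from $O(N^{1-1/t})$ observations. Its vertices are within total variation $(t+1)^2/N$ of independent uniform vertices.

Replacing the entries in (9) by the observed values therefore gives a variable in $[-1,1]$ with bias at most $2(t+1)^2/N+t\zeta$. This is at most $\beta^{t+1}/2$ if $\zeta\le\beta^{t+1}/(4t)$. So $O(\beta^{-2t-2}\log(2Z/\delta'))$ repetitions give the required accuracy for all trees, all sets $Q$ and a whole list, with probability $1-\delta'$.

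We have $|Q|\le t+1$, and $|x^{1/j}-y^{1/j}|\le|x-y|^{1/j}$ for $x,y\ge0$. Hence we obtain $\Phi$ within $\beta$. By (8), dividing by $\sqrt k$ gives a $(K,\beta)$-test. Lemma 3 and validation finish the proof as in Theorem 5. ∎

### Proof of Theorem 9

If $t$ is finite, choose a nonzero $(t-1)$-invisible vector $z$. If $t=\infty$, the $\ell$-invisible unit vectors form nested nonempty compact sets, and we choose $z$ in their intersection. The single-vertex tree gives $\sum_az_a=0$. Rescale so that $|z_a|\le p_a$ for all $a$.

*The instance.* Draw a uniform key $w\in\mathbb F_2^D$. An encryption of a bit $b$ is

$$(\Gamma,\ \Gamma w+e+b\mathbf 1),$$

where $\Gamma\in\mathbb F_2^{D\times D}$ is uniform and $e$ has independent $\operatorname{Bernoulli}(\eta)$ coordinates. Given $w$, generate the items independently:

- With probability $1/D$, an item is a *key item*. Its feature is a uniform index $h\in[D]$, and its type has law $p+(-1)^{w_h}z/D$.
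- Otherwise it is *ordinary*. Its type has law $p$, and its feature consists of independent encryptions of the bits of its type.

One further feature bit distinguishes the two kinds. An observation $R\in\{\pm1\}$ at $(i,j)$ has mean $B_{a_ia_j}$.

*Part (a).* The type frequencies converge to $p$ by the law of large numbers. For each $h$, the learner queries the indicator of the key items with index $h$. With probability $1-o(1)$, all exact answers are within $O(\sqrt{\log n/n})=o(D^{-3})$ of

$$D^{-2}\big(p+(-1)^{w_h}z/D\big).$$

Tolerance $|z|D^{-3}/2$ therefore determines $w$. Majority decoding then recovers all ordinary types, except with probability $O(ne^{-\Omega(D)})$. The learner predicts $B_{a_ia_j}$ between ordinary items and zero elsewhere, so its error is $O(1/D)$ with probability $1-o(1)$.

*Part (b).* The main issue is that, conditional on the observations, the encrypted types depend on the key. We show that this dependence is a mixture of affine functions of the key, which can be simulated from LPN samples.

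**Step 1: the observed values do not depend on the key.** Condition on the observed positions, the kinds of the items, and the indices $h_v$. By Lemma 14, with probability $1-o(1)$ every component is a tree with at most $\min(t-1,\ln n)$ edges. Given $w$, the components are independent.

Fix a component $F$. Let $a$ denote its types and $R$ its observed values. Define

$$\pi_0(a,R)=\prod_vp_{a_v}\prod_{uv\in E(F)}\frac{1+R_{uv}B_{a_ua_v}}2.$$

For a nonempty set $Q$ of its key items, put

$$g_Q(a)=\prod_{v\in Q}\frac{z_{a_v}}{p_{a_v}}\in[-1,1],\qquad u_Q=\sum_{v\in Q}e_{h_v}\in\mathbb F_2^D.$$

Expanding the type probabilities shows that the true joint law is

$$\pi_w(a,R)=\pi_0(a,R)\Big(1+\sum_{Q\ne\emptyset}D^{-|Q|}(-1)^{\langle u_Q,w\rangle}g_Q(a)\Big).\tag{10}$$

For every $R$ and every nonempty $Q$,

$$\sum_a\pi_0(a,R)g_Q(a)=0.\tag{11}$$

To see this, expand the product over edges into a sum over spanning subforests. Each term factors over the components of its subforest. A component $F'$ that meets $Q$ contributes the factor $P_{F',Q\cap V(F')}(z;p)=0$.

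By (10) and (11), the marginal law of $R$ is $\pi_0(R)$ for every $w$.

**Step 2: the types are a mixture of affine functions of the key.** By (11) and $|g_Q|\le1$, both functions

$$\pi_Q^\pm(a\mid R)=\pi_0(a\mid R)\big(1\pm g_Q(a)\big)$$

are probability distributions. Also,

$$\sum_{Q\ne\emptyset}D^{-|Q|}\le(1+1/D)^{1+\ln n}-1=o(1).$$

We can therefore perform the following sampling without knowing $w$. Draw $R$ from $\pi_0$. Choose each nonempty $Q$ with probability $D^{-|Q|}$, and then draw $a^+$ and $a^-$ from $\pi_Q^+$ and $\pi_Q^-$. With the remaining probability, draw $a^+=a^-$ from $\pi_0(\cdot\mid R)$ and set $u_Q=0$.

Define the types to be $a^+$ if $\langle u_Q,w\rangle=0$, and $a^-$ otherwise. By (10), the resulting joint law is exactly $\pi_w$. Every bit of every type now has the form $c+\langle u,w\rangle$ with known $c$ and $u$.

Components have $O(\log n)$ vertices, so the sampling takes polynomial time by enumeration. Hardwiring $B,p,z$ to polynomially many bits changes the overall law by $o(1)$ in total variation.

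**Step 3: simulation of the features.** Group the challenge samples into blocks $(\Gamma,y)$ of $D$ samples. To encrypt $c+\langle u,w\rangle$, use a fresh block to form

$$(\Gamma+\mathbf 1u^T,\ y+c\mathbf 1).$$

If $y=\Gamma w+e$, this is a correctly distributed encryption, because

$$(\Gamma+\mathbf 1u^T)w+e+(c+\langle u,w\rangle)\mathbf 1=y+c\mathbf 1.$$

If the block is uniform, the result is uniform and independent of $(c,u)$.

**Step 4: the distinguisher.** Also draw a uniform test pair $(i,j)$. With probability $1-o(1)$, its items are distinct, ordinary and isolated in the observation graph. Reject if this event or the event in Step 1 fails. Otherwise the simulator knows $a_i$ and $a_j$, since their components contain no key item. Run the estimator on the simulated input and accept with probability $(\hat L_{ij}-B_{a_ia_j})^2/4$.

On LPN samples, the acceptance probability is $\mathbb E\operatorname{err}(\hat L)/4+o(1)$. On uniform samples, $a_i$ and $a_j$ are independent draws from $p$ and are independent of the estimator's input. The acceptance probability is then at least $\operatorname{Var}_p(B)/4-o(1)$. The distinguisher has size polynomial in $D$, so the two probabilities differ by $o(1)$. ∎

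### Proof of Lemma 10

*(a)* The single vertex gives $\sum_az_a$, and an edge with both ends in $Q$ gives $z^TBz$. For $B=2I-\mathbf 1\mathbf 1^T$ and $\sum_az_a=0$, the latter equals $2|z|^2$.

*(b)* The two-edge path, with $Q$ its two leaves, gives $\sum_ap_a(Bz)_a^2$. This is positive when $B$ is invertible and $z\ne0$. The displayed matrix has determinant $-9/8$, and $z=(1,0,-1)$ satisfies $\sum_az_a=z^TBp=z^TBz=0$. So $z$ is $1$-invisible.

*(c)* Expression (5) factors as

$$\prod_{v\in Q}\Big(\sum_az_au_a^{\deg v}\Big)\prod_{v\notin Q}\Big(\sum_ap_au_a^{\deg v}\Big),$$

and the second product is positive. Hence $z$ is $\ell$-invisible exactly when $\sum_az_au_a^j=0$ for $0\le j\le\ell$. Necessity follows by taking stars with $Q$ the center. By the Vandermonde determinant, a nonzero solution exists exactly when $\ell<k-1$.

*(d)* Sum (5) over the type of a leaf. A leaf in $Q$ gives a coordinate of $Bz$, which is zero. A leaf outside $Q$ gives a constant and can be deleted. Repeating this either produces zero or ends at a single vertex in $Q$, which also gives zero. In the example, $Bp=0$ and we take $z=(1,-2,1)$. ∎

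### Proof of Theorem 11

Take $\ell$ from the assumption for exponent $C+1$, and split $\ell D$ variables into $\ell$ blocks of size $D$. Keep the samples that contain one variable from each block. They form a constant fraction of all samples, so more than $n$ remain with probability $1-o(1)$. In sign notation, the secret is $w\in\{\pm1\}^{\ell\times D}$. A sample consists of independent uniform indices $h_1,\dots,h_\ell$ and a sign $y$ with conditional mean $(1-2\eta)\prod_lw_{l,h_l}$.

Give each item the feature $x=(b_1e_{h_1},\dots,b_\ell e_{h_\ell})$, with independent uniform indices and signs. Its type is $a=(b_lw_{l,h_l})_{l\le\ell}$, which is uniform on $\{\pm1\}^\ell$. Thus $k=2^\ell$. The true type uniquely maximizes the linear score $\sum_la_l\langle w_l,x^{(l)}\rangle$, so the types are linearly separable. Set

$$B_{aa'}=(1-2\eta)\prod_{l=1}^\ell\frac{a_l+a'_l}2=(1-2\eta)\,\mathbf 1[a=a']\prod_la_l,$$

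and let the observations be signs with these means.

With $m=o(\sqrt n)$, the endpoints of all observations and of one extra test pair are distinct with probability $1-o(1)$. We simulate each pair from one challenge sample. For every block $l$, choose one endpoint at random and give it the sample's index $h_l$ and a fresh sign $b_l$. Give the other endpoint a fresh index and sign. Set $R=y\prod_lb_l$. Generate the features of all remaining items independently.

The features are uniform and independent of the endpoint choices. Averaging over these choices gives $\mathbb E[R\mid\text{features},w]=B_{aa'}$. Since $R$ is a sign, the simulation is exact on genuine samples.

Withhold the test value $R$, run the estimator, and accept with probability $(1+\hat L_{ij}R)/2$. On uniform samples this probability averages to $1/2$. Indistinguishability therefore gives $\mathbb E\langle\hat L,L_0\rangle/n^2=o(1)$. The theorem follows from

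$$\operatorname{err}(\hat L)\ge\big(\|L_0\|_F^2-2\langle\hat L,L_0\rangle\big)/n^2\tag{12}$$

and $\mathbb E\|L_0\|_F^2/n^2=(1-2\eta)^2/k+o(1)$. ∎

### Proof of Proposition 12

Draw a uniform $w\in\mathbb F_2^D$, and let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. With probability $1/D$, an item is a key item, with a uniform feature $h\in[D]$ and factor $(-1)^{w_h}e_h$. Otherwise it has a uniform feature $x\in\mathbb F_2^D$ and factor $(-1)^{\langle w,x\rangle}e_0$. Let $L_0=(1-2\eta)UU^T$, with sign-valued observations. The labels $U=V$ are $1/(1-2\eta)$-admissible.

With probability $1-o(1)$, every key index occurs on at least a $D^{-2}/2$ fraction of the items. Querying the indicators of these groups with tolerance $D^{-2}/4$ reveals $w$, and hence $L_0$.

For the lower bound, Lemma 14 shows that the observed pairs and one test pair form a forest with probability $1-o(1)$. Entries involving a key item do not depend on $w$, so we sample them directly.

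Root each component of the forest induced on the other items, and give each root a uniform feature. For each edge, take a fresh challenge sample $(v,y)$. Set the child's feature to the parent's feature plus $v$, and set $R=(-1)^y$.

On genuine samples this is the correct distribution. On uniform samples the test value is independent of the estimator's input. The distinguisher from the previous proof gives $\mathbb E\langle\hat L,L_0\rangle/n^2=o(1)$. Now apply (12) with $\mathbb E\|L_0\|_F^2/n^2=(1-2\eta)^2-o(1)$. ∎
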